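# Paying Only for What Changes: Boosting with Scheduled Renewal under Stable Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming ensembles are commonly measured against an oracle that restarts learning at every change point. That oracle relearns the whole model, however simple the change. We show that a boosted forest with scheduled renewal needs to pay only for the change. Losses may be adversarial, provided they are Lipschitz and strongly convex in the prediction, and the covariate law may vary within a bounded density ratio. The forest uses as a black box any regression learner whose static regret against $h\neq0$ is bounded by a scale-invariant, subadditive complexity $R(h)\gtrsim\log T$. Its expected regret against any predictable sequence $f_1,\dots,f_T$ is $O(\log^2T)\,\big(1+\mathbb E\sum_tR(f_t-f_{t-1})\big)$. The same bound holds with higher-order differences, and components that drift at different speeds each contribute their own fast rate. For squared loss and a known covariate law, the method determines the minimax regret of a general family of convex drift classes within a factor $O(\log^2T)$. Finally, some condition on the covariates is necessary: without one, no reduction making polynomially many queries can, in the worst case, improve on restarting by more than logarithmic factors.

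## 1 Introduction

When a data stream drifts, much of what has been learned often remains true. A demand model may keep its detailed dependence on location while its overall level moves every day. A fraud model may change in one small region of the feature space.

Online forests respond to drift by replacing old trees with fresh ones. Amoukou et al. [2026] organize this response through geometric lifetimes, betting-based promotion and online weighting. Under coverage and quality conditions, they compare their forest with an oracle that restarts at every change. They also find that signed reweighting improves a streaming booster, and they propose boosting with scheduled renewal as future work.

The restart oracle, however, can be a weak target. If a complicated model undergoes many simple changes, the oracle pays for the complicated model every time. Boosting suggests a remedy: long-lived trees retain the persistent structure, and short-lived trees add corrections. The obstacle is that static guarantees for individual trees do not yield fast rates for their sum, because large errors of different trees can cancel.

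We overcome this obstacle by *anchoring* each fresh tree to a signed combination of the forest's own earlier predictors. The anchors' errors are then bounded by the forest's past errors, and the curvature of the loss pays for them. This gives a reduction from dynamic to static regret that charges each change according to its own complexity.

## 2 Related works and contributions

**Restarts and dynamic regret.** Geometric schedules convert static guarantees into guarantees on every interval [Hazan and Seshadhri, 2009, Daniely et al., 2015]. These bounds charge the full static regret on every stationary segment. For finite-dimensional exp-concave problems, restart ensembles attain fast rates in first- and second-order variation [Baby and Wang, 2021, 2023]; see also Li et al. [2026] and Wang et al. [2026]. Higher-order rates are known for scalar trends [Baby and Wang, 2020] and Besov classes [Liautaud et al., 2025], using algorithms designed for those models. Paying only for the difference between two tasks is familiar in batch transfer learning [Du et al., 2017].

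**Sums of online learners.** Online gradient boosting [Beygelzimer et al., 2015], addition of iterates [Cutkosky, 2019] and wavelet decompositions of the comparator [Zhang et al., 2023, Jacobsen and Orabona, 2024] all combine learners additively. They allow arbitrary covariates, but they work through linearized losses and incur $\sqrt T$-type terms. We know of no earlier black-box guarantee that keeps fast rates while charging only for changes.

Our construction borrows from these works, from interpolating wavelets [Donoho, 1992], and from the recentering of successive epochs in strongly convex optimization [Hazan and Kale, 2014]. The analysis uses the negative quadratic term of offset analysis [Rakhlin and Sridharan, 2014] and unbiased random comparators as in Wang et al. [2026]. The new step is to apply the same causal decomposition to the unknown reference and to the forest itself.

**Our contribution.** We prove three results.

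1. **Regret in terms of changes.** Under stable covariates, the forest pays the base learner's static regret for each change, up to logarithmic factors. Abrupt and smooth components contribute additively (Theorems 5.1 and 5.2).
2. **A minimax formula.** For squared loss and a known covariate law, static quantities determine the minimax regret of a general family of convex drift classes (Theorem 5.3).
3. **A black-box barrier.** With arbitrary covariates, no reduction making polynomially many queries has the first guarantee (Theorem 6.1).

## 3 Framework

Let $T=2^J\ge2$ and $L=J+1$, and let the covariate space $\mathcal X$ be countable. Each round $t=1,\dots,T$ has three steps.

1. **Predictor and reference.** The learner holds $F_t:\mathcal X\to[-1,1]$. The environment holds a covariate law $P_t$ and a reference $f_t:\mathcal X\to[-1,1]$, neither of which is revealed. All three are *predictable*, that is, determined by the past.
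2. **Covariates.** The point $x_t$ is drawn from $P_t$, and the learner predicts $F_t(x_t)$.
3. **Loss feedback.** The environment reveals a differentiable loss $\ell_t:[-1,1]\to\mathbb R$, which may depend arbitrarily on $x_t$ and the past. We require that $|\ell_t'|\le2G$ and that $\ell_t(p)-p^2$ is convex. These conditions force $G\ge1$.

Squared loss with labels in $[-1,1]$ has $G=2$. Logistic loss on bounded scores qualifies after rescaling. The regret is
$$\mathrm{Reg}_T(f)=\sum_{t=1}^T\big[\ell_t(F_t(x_t))-\ell_t(f_t(x_t))\big].$$
We set $f_t=F_t=0$ for $t\le0$. We write $\nabla f_t=f_t-f_{t-1}$, and $\nabla^q$ for the $q$-th difference.

**Assumption 3.1 (Stable covariates).** *For some $\kappa\ge1$, almost surely $P_t(x)\le\kappa P_s(x)$ for all $s<t$ and all $x$.*

I.i.d. covariates have $\kappa=1$. The assumption does not restrict the labels.

**Assumption 3.2 (Base learner).** *The base learner is deterministic and produces predictors $v_t:\mathcal X\to[-1,1]$. On every sequence of at most $T$ examples $(x_t,z_t)$ with $z_t\in[-1,1]$, and for every function $h\ne0$,*
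$$\sum_t(z_t-v_t(x_t))^2-\sum_t(z_t-h(x_t))^2\le R(h).$$
*Here $R(0)=0$, $R(h)\in[L,\infty]$ for $h\neq0$, and $R(\alpha h+\beta h')\le R(h)+R(h')$ for all real $\alpha,\beta$.*

**Example: trees.** Fix a binary hierarchy of partitions of $\mathcal X$. Let $|h|$ be the number of nodes in the smallest pruning on whose leaves $h$ is constant. Exponential weighting over prunings, with running means in the leaves, has regret $O(|h|\log T)$ [Helmbold and Schapire, 1997, Mourtada et al., 2021]. The union of two prunings is a pruning, so Assumption 3.2 holds with $R(h)=CL|h|$ for $h\ne0$.

We call every copy of the base learner a *tree*, whatever its internal form.

## 4 Boosting with scheduled renewal

Fix an order $k\ge1$. Constants $C_k$ and $c_k$ depend only on $k$.

### 4.1 Geometric schedule and checkpoints

The *blocks* of level $j\in\{0,\dots,J\}$ are the intervals $I_{j,b}=\{b2^j+1,\dots,(b+1)2^j\}$. When a block ends, we draw one of its rounds uniformly and independently as its *checkpoint*. For $b<0$, the checkpoint is the block's last round.

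The *nodes* $s_1(I),\dots,s_k(I)$ of $I=I_{j,b}$ are the checkpoints of $I_{j,b-1},I_{j,b-3},\dots,I_{j,b-2k+1}$. They are all known when $I$ begins. Polynomial extrapolation from these nodes is
$$\Pi_If(t)=\sum_{i=1}^kw_{I,i}(t)\,f_{s_i(I)},\qquad w_{I,i}(t)=\prod_{i'\ne i}\frac{t-s_{i'}(I)}{s_i(I)-s_{i'}(I)}.$$

Let $I\subseteq[1,T]$ have level $j<J$, and let $I^+$ be the block of level $j+1$ containing it. For $a=(I,i)$, define the *detail*
$$\Delta_af=f_{s_i(I)}-\Pi_{I^+}f(s_i(I)).$$
Interpolation reproduces polynomials of degree below $k$, so $\Pi_If(t)-\Pi_{I^+}f(t)=\sum_iw_{I,i}(t)\Delta_{I,i}f$. Call $a=(I,i)$ *live* on the rounds of $I$. Since $\Pi_{[1,T]}f=0$, summing over levels gives
$$f_t=\sum_{a\text{ live at }t}w_a(t)\,\Delta_af+\rho_t,\qquad \rho_t=f_t-\Pi_{\{t\}}f(t).\tag{1}$$
For $k=1$, all weights equal one, and each detail is the difference of the reference at two past rounds.

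### 4.2 Anchored training

Each detail $d_a=\Delta_af$ is a fixed function during its block, so we assign one tree to learn it. Although $d_a$ is unknown, the forest can compute the same detail of its own past. This is the *anchor*
$$A_a=\Delta_aF.$$
Put $K=(4k)^k$, $\Lambda=8k^3K^2\kappa L$ and $B=2KG\Lambda$. The *anchored forest* runs as follows.

1. **Renewal.** Start a fresh tree for $a=(I,i)$ when $I$ begins, and retire it when $I$ ends. Write $v_{a,t}$ for its predictor and $z_{a,t}$ for its training label.
2. **Admission.** Shrink each tree until it has outperformed the zero predictor:
$$u_{a,t}=\frac{B\,\Gamma_{a,t}}{\Gamma_{a,t}+T-1}\,v_{a,t},\qquad \Gamma_{a,t}=\exp\Big(\frac18\sum_{s\in I,\,s<t}\big[z_{a,s}^2-(z_{a,s}-v_{a,s}(x_s))^2\big]\Big).$$
3. **Prediction.** Let $U_t=\sum_{a\text{ live}}w_a(t)u_{a,t}$, and let $F_t$ be $U_t$ clipped to $[-1,1]$.
4. **Residual.** Set $g_t=-\ell_t'(F_t(x_t))/2$. Replace it by zero if $g_t\,(U_t-F_t)(x_t)>0$.
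5. **Training.** Train every live tree on $x_t$ with the label
$$z_{a,t}=\big(A_a(x_t)+\Lambda w_a(t)g_t\big)/B.$$

Appendix A shows that these labels lie in $[-1,1]$. The forest trains $kJ$ trees at a time. A checkpoint has no effect before its block ends, so it can be drawn privately in advance and the forest frozen on that round alone. The anchors therefore require $O(k^2L^2)$ frozen trees.

The following inequality underlies all our upper bounds. It assumes nothing about the base learner.

**Proposition 4.1 (Anchoring inequality).** *Suppose Assumption 3.1 holds. Let the $u_{a,t}$ be any bounded predictable functions, and define $F_t$ and $g_t$ by steps 3 and 4. For $a=(I,i)$, put*
$$\mathrm{cost}_a=\sum_{t\in I}\Big[2w_a(t)g_t\,(d_a-u_{a,t})(x_t)-\frac1\Lambda(A_a-d_a)^2(x_t)\Big].$$
*Then*
$$\mathbb E\,\mathrm{Reg}_T(f)\le\mathbb E\sum_a\mathrm{cost}_a+2G\,\mathbb E\sum_t|\rho_t(x_t)|.$$

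**Interpretation.** Each tree may incur linearized regret proportional to the squared error of its anchor at no cost to the forest. Training on the anchor plus a multiple of the residual produces exactly this term, together with the tree's static regret. The proof is in Appendix B.

## 5 Theoretical guarantees

### 5.1 The cost of a change

**Theorem 5.1 (Paying only for changes).** *Under Assumptions 3.1 and 3.2, for every predictable reference and every $q\in\{1,\dots,k\}$, the anchored forest satisfies*
$$\mathbb E\,\mathrm{Reg}_T(f)\le C_k\,\kappa G^2L^2\Big(1+\mathbb E\sum_{t=1}^TR(\nabla^qf_t)\Big).$$

**Interpretation.** For $q=1$, the forest pays once for $f_1$ and then pays $R(f_t-f_{t-1})$ at each change, where a restart bound pays $R(f_t)$. For $q=2$, linear drift costs nothing after the first two rounds, and only changes of slope are charged. The forest knows neither the times nor the complexities of the changes.

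**Comparison with the restart oracle.** Let $T=n^2$, and let the covariates be uniform on the $2n$ leaves of a complete binary hierarchy. Use squared loss and the labels
$$y_t=f_t(x_t)=\tfrac12h(x_t)+\tfrac12(-1)^{\lceil t/n\rceil},$$
where the values of $h$ are independent random signs.

On each round, with probability at least $1/2$, the point $x_t$ has not appeared since the last change. Given the data since that change, its label then has variance at least $1/4$. An oracle that restarts at every change therefore has expected loss at least $T/8$, whatever learner it uses.

Every change after the first round is a constant function. With the tree learner of Section 3, $\sum_tR(\nabla f_t)=O(nL)$. The anchored forest therefore has expected loss $O(\sqrt T\log^3T)$.

### 5.2 Components with different speeds

The next result extends Theorem 5.1 to references that move on every round.

**Theorem 5.2 (Additivity across speeds).** *Under Assumptions 3.1 and 3.2, let the predictable reference split as $f=f^{(0)}+f^{(1)}+\dots+f^{(M)}$, and choose $q_0,\dots,q_M\in\{1,\dots,k\}$. For $m\ge1$, suppose that $f^{(m)}$ takes values in a linear space on which $R\le R_m$, where $R_m\ge1$. Put*
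$$V_m=T^{q_m-1}\sum_{t>q_m}\big\|\nabla^{q_m}f^{(m)}_t\big\|_\infty .$$
*Then the anchored forest satisfies*
$$\mathbb E\,\mathrm{Reg}_T(f)\le C_k\kappa G^2L^2\;\mathbb E\Bigg[1+\underbrace{\sum_tR\big(\nabla^{q_0}f^{(0)}_t\big)}_{\text{abrupt changes}}+\underbrace{\sum_{m=1}^M\Big(R_m+\big(R_m^{2q_m}V_m^2\,T\big)^{\frac1{2q_m+1}}\Big)}_{\text{gradual drift}}\Bigg].$$

**Interpretation.** The dependence $(V^2T)^{1/(2q+1)}$ is the classical minimax rate for a scalar trend with $q$-th order variation $V$ [Donoho and Johnstone, 1998, Baby and Wang, 2020]. Here each component receives that rate with its own complexity, variation and order. The components may overlap and cancel. The algorithm does not use the decomposition, so the best one applies. Appendix C proves both theorems.

### 5.3 A minimax formula

We next show that anchoring is nearly optimal for a general family of drift classes. In this subsection the loss is squared loss, the labels are adversarial in $[-1,1]$, and $P_t=P$ is known. Write $\|\cdot\|_P$ for the $L^2(P)$ norm.

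Let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_J$ be nonempty, convex, symmetric classes of $[-1,1]$-valued functions, closed under pointwise limits. Assume that $\mathcal H_{j+1}\subseteq2^k\mathcal H_j$. The drift class $\mathcal D$ consists of the sequences satisfying two conditions:

- Every $f_t$ belongs to $\mathcal H_J$.
- For every $j$ and every interval of at most $2^j$ rounds in $[1,T]$, some polynomial $p(t)$ of degree below $k$, with function coefficients, has $f_t-p(t)\in\mathcal H_j$ throughout the interval.

Thus $\mathcal H_j$ lists the departures from a trend that can occur within $2^j$ rounds. Hölder drift corresponds to $\mathcal H_j=(2^j/T)^\beta\mathcal H_J$ with $0<\beta\le k$. Other choices make fast changes simpler than slow ones.

Let $\mathfrak R(\mathcal D)$ be the minimax expected regret against predictable references in $\mathcal D$. Let $\mathfrak R_{\rm stat}$ be the same quantity for constant references in $\mathcal H_J$. Define the static *offset complexity*
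$$\mathfrak O_n(\mathcal H)=\inf_u\ \sup_{h\in\mathcal H,\ g}\ \Big\{\mathbb E\sum_{t=1}^ng_t\,(h-u_t)(x_t)-n\|h\|_P^2\Big\}.$$
Here $g_t\in[-1,1]$ is any function of $x_1,\dots,x_t$, and the bounded strategy $u$ chooses $u_t$ from the earlier pairs $(x_s,g_s)$.

**Theorem 5.3 (Minimax regret from static complexities).** *For every such $P$ and $\mathcal D$,*
$$c_k\Phi\le\mathfrak R(\mathcal D)\le C_kL^2\,\Phi,\qquad \Phi=\mathfrak R_{\rm stat}+\max_{0\le j\le J}\frac T{2^j}\,\mathfrak O_{2^j}(\mathcal H_j).$$

**Interpretation.** The learner pays once for the full class. At the hardest time scale, it also pays once per window for what can change within a window. The proof, in Appendix D, needs no entropy or dimension condition.

## 6 Limits of black-box renewal

Can Assumption 3.1 be dropped? We show that it cannot, even for reductions with much more freedom than ours. A *$Q$-query reduction* is a randomized learner that accesses the base learner at most $Q$ times. Each query submits any sequence of fewer than $T$ training examples and receives the entire resulting predictor. This model allows signed weights, modified labels, replay and rewinding.

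**Theorem 6.1 (Barrier for arbitrary covariates).** *Let $S\ge2$ and $D\ge1$ be powers of two, and let $T=S^3D$. Use squared loss and $x_t=t$ on $\mathcal X=\{1,\dots,T\}$. Fix either the step profile $\tau_t=\lceil St/T\rceil/S$ or the linear profile $\tau_t=t/T$.*

*For every $Q$-query reduction, $Q\ge1$, there are labels in $\{-1,1\}$, a reference $f_t=h_0+\tau_th_1$, and a base learner satisfying Assumption 3.2 with*
$$R(h_0)=O(D\log T+\log Q),\qquad R(h_1)=O(\log(QT)),$$
*such that $\mathbb E\,\mathrm{Reg}_T(f)\ge SD-1$.*

**Interpretation.** Take $Q$ polynomial in $T$. For the step profile, $\sum_tR(\nabla f_t)=O((S+D)\log T)$. Yet the regret is of order at least $SD$, which is the cost of restarting at every change, up to a logarithm. For the linear profile, $\sum_tR(\nabla^2f_t)=O(D\log T)$, yet the regret is of order at least $D^{2/3}T^{1/3}$. Both gains of Theorem 5.1 are thus unavailable to efficient black-box methods when the covariates are unrestricted. The proof is in Appendix E.

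## 7 Conclusion

Under stable covariates, a boosted forest with scheduled renewal pays for the complexity of each change and can outperform the restart oracle by a polynomial factor. The mechanism is to anchor fresh trees to the forest's own past. Without a condition on the covariates, no efficient black-box method has the same guarantee.

Our bounds hold in expectation against predictable references, and their constants are large. Greedy Hoeffding trees are not known to satisfy Assumption 3.2, and we have not evaluated the method empirically. The best dependence on $\kappa$ and $\log T$ remains open.

## A Preliminaries

**Exponential weights.** Squared loss on $[-1,1]$ is $\frac18$-exp-concave. For $[-1,1]$-valued experts $e$ with prior $\pi$, the exponentially weighted average with rate $\frac18$ therefore has cumulative loss at most
$$-8\ln\int e^{-\mathrm{Loss}(e)/8}\,d\pi(e)\tag{2}$$
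on every sequence [Cesa-Bianchi and Lugosi, 2006, Section 3.3].

**Windows.** For a block $I$ of length $n$ ending at round $t_I$, let $W(I)=\{t_I-4kn+1,\dots,t_I\}$. Each round belongs to at most $4k$ windows of a given level. The window contains $I$ and every block that supplies a node to $I$ or $I^+$.

Distinct nodes of $I$ are more than $n$ apart, and the same holds for $I^+$. The Lagrange weights of both blocks are therefore bounded by $(4k)^{k-1}$ on $W(I)$. It follows that $\Delta_af$, and also $\rho_t$ with $I=\{t\}$, has the form
$$\sum_{r=0}^k\gamma_rf_{s_r},\qquad s_r\in W(I),\qquad\sum_r|\gamma_r|\le1+k(4k)^{k-1}\le K.\tag{3}$$
This expression vanishes when $f$ is a polynomial in $t$ of degree below $k$. In particular $|A_a|\le K$, so $|z_{a,t}|\le(K+\Lambda KG)/B\le1$.

**Lemma A.1.** *For $1\le q\le k$, expression (3) equals $\sum_{s\in W(I)}c_s\nabla^qf_s$ for scalars satisfying $|c_s|\le K(4kn)^{q-1}$.*

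*Proof.* Let $p$ be the polynomial of degree below $q$ that agrees with $f$ on the $q$ rounds preceding $W(I)$. Summing the $q$-th differences of $f-p$ a total of $q$ times gives, for $t\in W(I)$,
$$f_t-p(t)=\sum_{s\in W(I),\,s\le t}\binom{t-s+q-1}{q-1}\nabla^qf_s .$$
Each binomial coefficient is at most $(t-s+1)^{q-1}\le(4kn)^{q-1}$. Substitute into (3), which annihilates $p$. ∎

## B Proof of the anchoring inequality

We first linearize the loss while keeping its curvature. We then bound the anchor errors by the curvature term.

Let $g_t^0=-\ell_t'(F_t(x_t))/2$, and suppress the argument $x_t$. Strong convexity gives
$$\ell_t(F_t)-\ell_t(f_t)\le2g^0_t(f_t-F_t)-(f_t-F_t)^2 .$$
If $g_t=g_t^0$, then $g_t^0(U_t-F_t)\le0$. Otherwise $g_t=0$ and $F_t=\operatorname{sign}g_t^0$, so $g_t^0(f_t-F_t)\le0$. In both cases $g_t^0(f_t-F_t)\le g_t(f_t-U_t)$. Substituting (1) and the definition of $U_t$ yields
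$$\mathrm{Reg}_T(f)\le\sum_a\mathrm{cost}_a+2G\sum_t|\rho_t(x_t)|+\frac1\Lambda\sum_{a=(I,i)}\sum_{t\in I}(A_a-d_a)^2(x_t)-\sum_t(F_t-f_t)^2(x_t).\tag{4}$$

Put $\varepsilon_s=\mathbb E\|F_s-f_s\|_{P_s}^2$, with $\varepsilon_s=0$ for $s\le0$. By predictability, $\varepsilon_s=\mathbb E(F_s-f_s)^2(x_s)$.

Fix $a=(I,i)$ with $|I|=n$. Since $A_a-d_a=\Delta_a(F-f)$, expression (3) and Cauchy–Schwarz give
$$(A_a-d_a)^2\le K^2\sum_{r=0}^k(F_{s_r}-f_{s_r})^2 .$$
Each $s_r$ is the checkpoint of a deterministic block $I_r\subseteq W(I)$. That block has length at least $n$ and ends before $I$ begins. Blocks before round 1 contribute zero. For any other block and any $t\in I$,
$$\mathbb E(F_{s_r}-f_{s_r})^2(x_t)=\mathbb E\|F_{s_r}-f_{s_r}\|^2_{P_t}\le\kappa\,\mathbb E\|F_{s_r}-f_{s_r}\|^2_{P_{s_r}}=\frac\kappa{|I_r|}\sum_{s\in I_r}\varepsilon_s .$$
The inequality is Assumption 3.1. The last equality holds because $s_r$ is drawn uniformly after all $F_s,f_s,P_s$ with $s\in I_r$ are determined. Consequently,
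$$\mathbb E\sum_{t\in I}(A_a-d_a)^2(x_t)\le\kappa K^2(k+1)\sum_{s\in W(I)}\varepsilon_s .$$

There are $k$ trees per block and $J$ levels, and each round lies in at most $4k$ windows per level. The total expected anchor error is thus at most
$$4k^2(k+1)\kappa K^2J\sum_s\varepsilon_s\le\Lambda\sum_s\varepsilon_s .$$
Hence the last two terms of (4) together have nonpositive expectation. ∎

## C Proofs of Theorems 5.1 and 5.2

Theorem 5.1 is the case $M=0$ of Theorem 5.2. We bound the terms of Proposition 4.1 on each trajectory.

**From cost to static regret.** Fix $a=(I,i)$ with $|I|=n$, and put $\zeta_t=Bz_{a,t}$. With all functions evaluated at $x_t$,
$$(\zeta_t-u_{a,t})^2-(\zeta_t-d_a)^2=(A_a-u_{a,t})^2-(A_a-d_a)^2+2\Lambda w_a(t)g_t(d_a-u_{a,t}).$$
Therefore
$$\Lambda\,\mathrm{cost}_a\le\sum_{t\in I}\big[(\zeta_t-u_{a,t})^2-(\zeta_t-d_a)^2\big].$$

The predictor $u_{a,t}/B$ is the exponentially weighted average of the tree and zero, with prior weights $1/T$ and $1-1/T$. By (2), its regret against zero is at most $16/T$. Against $h\ne0$, it is at most $R(h)+8\ln T\le7R(h)$. Scale invariance now gives, for every function $H$,
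$$\sum_{t\in I}\big[(\zeta_t-u_{a,t})^2-(\zeta_t-H)^2\big]\le B^2\big(7R(H)+16/T\big).$$
Let $H$ be an auxiliary random function with mean $d_a$. Then $\mathbb E_H(\zeta_t-H)^2=(\zeta_t-d_a)^2+\operatorname{Var}H(x_t)$. Since $B^2/\Lambda=4K^2G^2\Lambda$ and $\Lambda,G\ge1$, we obtain
$$\mathrm{cost}_a\le C_kG^2\Lambda\Big(\frac1T+\mathbb E_HR(H)+n\sup_x\operatorname{Var}H(x)\Big).\tag{5}$$

**Choosing $H$.** Write $d^{(m)}=\Delta_af^{(m)}$, and omit components for which this is zero. For $m\ge1$, let $\chi_m$ be independent Bernoulli variables with means
$$\lambda_m=\min\big\{1,\ \|d^{(m)}\|_\infty\sqrt{n/R_m}\big\}.$$
Set $H=d^{(0)}+\sum_{m\ge1}\chi_md^{(m)}/\lambda_m$. Subadditivity gives $\mathbb E_HR(H)\le R(d^{(0)})+\sum_m\lambda_mR_m$. Independence gives
$$n\operatorname{Var}H(x)\le\sum_mn\|d^{(m)}\|_\infty^2(1/\lambda_m-1)\le\sum_m\lambda_mR_m .$$
By (5), $\mathrm{cost}_a\le C_kG^2\Lambda(1/T+\varphi_a)$, where
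$$\varphi_a=R(d^{(0)})+\sum_{m\ge1}\min\big\{R_m,\ \|d^{(m)}\|_\infty\sqrt{nR_m}\big\}.$$

The remainder $\rho_t$ is handled by the same expression. Write $\rho_t^{(m)}$ for its components. Since $\|\rho_t\|_\infty\le K$,
$$\|\rho_t\|_\infty\le K\sum_{m\ge0}\min\{1,\|\rho_t^{(m)}\|_\infty\}.$$
This sum is at most the formula for $\varphi_a$ with $n=1$ and $\rho_t^{(m)}$ in place of $d^{(m)}$. We count it as one extra term for each block of level zero.

**Summing over one level.** Fix a block length $n$. By Lemma A.1 and subadditivity, $R(d^{(0)})\le\sum_{s\in W(I)}R(\nabla^{q_0}f_s^{(0)})$. The abrupt component therefore contributes at most $C_k\sum_sR(\nabla^{q_0}f_s^{(0)})$ at this level.

Now fix $m\ge1$ and write $q=q_m$. At most $4k^2$ windows meet $\{1,\dots,q\}$, and they contribute at most $C_kR_m$. For the other windows, Lemma A.1 bounds the sum of the norms $\|d^{(m)}\|_\infty$ by $C_k(n/T)^{q-1}V_m$. The level has $T/n$ blocks, so these windows contribute at most
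$$C_k\min\Big\{\frac{R_mT}n,\ \Big(\frac nT\Big)^{q-1}V_m\sqrt{nR_m}\Big\}\le C_k\big(R_m^{2q}V_m^2T\big)^{\frac1{2q+1}}.$$
Here we bounded the minimum by the geometric mean with exponents $\frac{2q-1}{2q+1}$ and $\frac2{2q+1}$.

Finally, sum over the $J$ levels. There are fewer than $2kT$ trees, so the terms $1/T$ add at most $2k$. Proposition 4.1 and the value of $\Lambda$ give the theorem. ∎

## D Proof of the minimax formula

**Three properties of the offset complexity.** Let $\mathcal H$ be one of the classes $\mathcal H_j$.

(a) We have $0\le\mathfrak O_{2n}(\mathcal H)\le2\mathfrak O_n(\mathcal H)$. For the first inequality, take $h=0$ and $g=0$. For the second, restart the strategy after $n$ rounds.

(b) For $h\in\mathcal H$, we have $\mathbb E|h(x)|\le4\mathfrak O_1(\mathcal H)$. Average over the two choices $\pm(h/2,\operatorname{sign}h(x_1))$ of comparator and feedback. The strategy's term cancels, leaving $\mathbb E|h|/2-\|h\|_P^2/4\ge\mathbb E|h|/4$.

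(c) For $n\le T$, we have $\mathfrak O_n(\mathcal H_J)\le\mathfrak R_{\rm stat}/2$. Give a static learner the labels $g_t$ for $n$ rounds and $h(x_t)$ afterwards. Its regret on the later rounds is nonnegative. On each of the first $n$ rounds it is $2g_t(h-F_t)+F_t^2-h^2\ge2[g_t(h-F_t)-h^2]$. Averaging $F_t$ over the learner's randomness gives the required strategy.

**Upper bound.** We apply Proposition 4.1 with $\kappa=1$ and $G=2$. Let $r=\lceil\log_24k\rceil$ and $K'=2^{kr}K$.

Fix $a=(I,i)$ of level $j$, with $n=2^j$. Put $\mathcal H=\mathcal H_j$ if $W(I)\subseteq[1,T]$, and $\mathcal H=\mathcal H_J$ otherwise. In the first case, expression (3) annihilates the local polynomial, so $d_a\in K\mathcal H_{\min\{j+r,J\}}\subseteq K'\mathcal H$. In the second case, $d_a\in K\mathcal H_J\subseteq K'\mathcal H$ directly.

Let $\bar A_a$ be a point of $K'\mathcal H$ nearest to $A_a$ in $L^2(P)$. Such a point exists by compactness. Convexity gives $\|d_a-\bar A_a\|_P\le\|d_a-A_a\|_P$. With $\beta=\max\{2K',4K\Lambda\}$, the function $h=(d_a-\bar A_a)/\beta$ belongs to $\mathcal H$ and is determined when $I$ begins.

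During $I$, run a strategy $v$ that is within $\eta>0$ of optimal for $\mathfrak O_n(\mathcal H)$. Give it the feedback $g_t'=w_a(t)g_t/(2K)\in[-1,1]$, and set $u_{a,t}=\bar A_a+\beta v_t$. Conditionally on the past and on all randomness other than the covariates, $g'$ is a feedback rule of the allowed form. Since $\beta^2/\Lambda\ge4K\beta$,
$$\mathbb E\,\mathrm{cost}_a\le4K\beta\;\mathbb E\Big[\sum_{t\in I}g_t'(h-v_t)(x_t)-n\|h\|_P^2\Big]\le4K\beta\big(\mathfrak O_n(\mathcal H)+\eta\big).$$

Each level has $T/n$ blocks, and at most $4k$ of them fall in the second case. By (c), letting $\eta\to0$, each level costs at most $C_kL\Phi$.

Similarly, $\rho_t$ is predictable and belongs to $K'\mathcal H_0$, except on at most $4k$ rounds, where it belongs to $K'\mathcal H_J$. By (b) and (c), the remainders cost at most $C_k\Phi$. Summing over levels proves the upper bound.

**Lower bound.** Constant references belong to $\mathcal D$, so $\mathfrak R(\mathcal D)\ge\mathfrak R_{\rm stat}$.

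Fix $j$ and put $n=2^j$. Choose a smooth $\phi:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals one on $[\frac14,\frac34]$. Let $\epsilon=\min\{1,1/(2\|\phi^{(k)}\|_\infty)\}$. On block $I_{j,b}$, use
$$f_t=\epsilon\,\phi\Big(\frac{t-bn-1/2}n\Big)h_b,$$
where $h_b\in\mathcal H_j$ is chosen when the block begins.

This sequence belongs to $\mathcal D$. For scales $i\ge j$, take $p=0$. For $i<j$, an interval of at most $2^i$ rounds meets at most two blocks. Taylor expansion of their two bumps leaves a remainder in $2^{(i-j)k}\mathcal H_j\subseteq\mathcal H_i$.

In each block, the argument of $\phi$ lies in $[\frac14,\frac34]$ on $n'\in\{n/2,n\}$ consecutive rounds. Use labels $g_t$ on these central rounds and label zero elsewhere. Conditionally on the covariates before the block, its expected regret is at least
$$2\,\mathbb E\sum_{t\text{ central}}g_t(\epsilon h_b-F_t)(x_t)-\epsilon^2n\|h_b\|_P^2\ \ge\ 2\epsilon\Big[\mathbb E\sum_{t\text{ central}}g_t(h_b-F_t/\epsilon)(x_t)-n'\|h_b\|_P^2\Big].$$

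Average $F_t/\epsilon$ over the learner's randomness and over the block's covariates before the central rounds. The labels on those earlier rounds are zero, so this defines a strategy that does not depend on the choice of $(h_b,g)$. We can therefore choose that pair to make the bracket at least $\mathfrak O_{n'}(\mathcal H_j)-\eta$, for any $\eta>0$.

Making these choices block by block defines an environment that depends only on the covariates. By (a), $\mathfrak R(\mathcal D)\ge\epsilon(T/n)\,\mathfrak O_n(\mathcal H_j)$. Together with the first bound, this gives $\mathfrak R(\mathcal D)\ge\epsilon\Phi/2$. ∎

## E Proof of the black-box barrier

We construct two functions whose large values cancel along the stream. The base learner reveals them only when its regret bound requires it, and no query is likely to force this.

**The random instance.** Let $\delta=1/S$. Independently for each $x\in\mathcal X$, draw $\xi_x$ uniformly from $[-\frac12,\frac12]$ and a uniform sign $\sigma_x$. Write $\omega=(\xi,\sigma)$, and set
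$$h_1(x)=\xi_x,\qquad h_0(x)=\delta\sigma_x-\tau_x\xi_x .$$
Then $f_t(x)=\delta\sigma_x+(\tau_t-\tau_x)\xi_x\in[-1,1]$, and $f_t(x_t)=\delta\sigma_t$.

Given $\omega$, draw independent labels $y_t\in\{-1,1\}$ with means $\delta\sigma_t$. Marginally, the labels are independent uniform signs. The reference has expected loss $T-\delta^2T=T-SD$.

**Step 1: each fixed combination carries little information.** For $c\in\mathbb R^2$, put $h_c=c_0h_0+c_1h_1$. If $c_0=0$, then $h_c$ is independent of $y$. Otherwise,
$$h_c(x)/c_0=\delta\sigma_x+(\tau-\tau_x)\xi_x,\qquad\tau=c_1/c_0 .$$
This value determines $\sigma_x$ with probability $p_x=\min\{1,2\delta/|\tau-\tau_x|\}$, and otherwise leaves it uniform.

The likelihood ratio of the law of $(h_c,y)$ to the product of its marginals is $\prod_x\big(1+\delta y_x\mathbb E[\sigma_x\mid h_c(x)]\big)$. Under the product law, its second moment is $\prod_x(1+\delta^2p_x)$.

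For either profile, a half-open interval of length $\delta$ contains $\tau_x$ for at most $T/S$ values of $x$. A harmonic sum then gives $\sum_xp_x\le C(T/S)\ln T$ for a universal constant $C$. The second moment is therefore at most $e^{\mathcal I}$, where $\mathcal I=CD\ln T$.

**Step 2: finitely many experts suffice.** Call $\omega$ *regular* if
$$|h_0(x)h_1(x')-h_0(x')h_1(x)|\ge T^{-11}\quad\text{for all }x\ne x'.$$
This determinant equals $\xi_{x'}\nu-\delta\sigma_{x'}\xi_x$, where $\nu=(\tau_{x'}-\tau_x)\xi_x+\delta\sigma_x$ does not involve $\xi_{x'}$.

Except with probability $2T^{-5}$, we have $|\xi_x|\ge T^{-5}$ and hence $|\delta\xi_x|\ge2T^{-6}$. A determinant below $T^{-11}$ in absolute value then forces $|\nu|\ge2T^{-6}$, and it confines $\xi_{x'}$ to an interval of length at most $T^{-5}$. A union bound over pairs shows that $\omega$ is regular with probability at least $1-2T^{-3}$.

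Take as experts:

- the constants in $T^{-1}\mathbb Z\cap[-1,1]$;
- the functions $h_c$ clipped to $[-1,1]$, for $c\in T^{-1}\mathbb Z^2$ with $\|c\|_\infty\le T^{13}$.

Their index set does not depend on $\omega$, and it has size $N\le T^{30}$ because $T\ge8$. Call an expert *simple* if it is a constant or has $c_0=0$.

Fix a regular $\omega$, any $c\in\mathbb R^2$, and a training sequence of length at most $T$. We claim that some expert has loss at most $\mathrm{Loss}(h_c)+8$, and that it can be taken simple when $c_0=0$. There are three cases.

- If only one covariate occurs, use the nearest constant.
- If $|h_c|>1+\sqrt T$ at some covariate in the sequence, then $\mathrm{Loss}(h_c)\ge T$, and the zero expert suffices.
- Otherwise, Cramer's rule at two distinct covariates gives $\|c\|_\infty\le T^{13}$. Round $c$ toward zero. This changes $h_c$ by at most $2/T$, and the clipped loss by at most $8$ in total.

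**Step 3: the base learner.** For a training sequence, let $Z_e^\omega=e^{-\mathrm{Loss}(e)/8}$, where expert $e$ is built from $\omega$. Put
$$\bar Z=\frac1N\sum_e\mathbb E_{\omega'}Z_e^{\omega'},$$
where $\omega'$ is an independent copy of $\omega$. Let the *default predictor* be exponential weights under the prior that draws $e$ uniformly and $\omega'$ from its law. It does not depend on $\omega$, and by (2) its loss is at most $-8\ln\bar Z$.

Put $\theta=\ln(QN^3T^7)$. Set $\theta_e=\theta$ for simple experts and $\theta_e=\theta+\mathcal I$ for the others. A prefix of the training sequence *raises an alarm* if $Z_e^\omega>e^{\theta_e}\bar Z$ for some $e$. The base learner follows the default predictor until its first alarm. It then runs fresh exponential weights over the true experts.

Its regret against expert $e$ is at most $8\theta_e$ before the round that raises the alarm, at most $4$ on that round, and at most $8\ln N$ afterwards. Put $R_0=8\theta+8\ln N+12$. By Step 2, Assumption 3.2 holds for every regular $\omega$ with
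$$R(h)=\begin{cases}0,&h=0,\\ R_0,&h\text{ is a nonzero multiple of }h_1,\\ R_0+8\mathcal I,&h\text{ is any other element of }\operatorname{span}(h_0,h_1),\\ \infty,&\text{otherwise}.\end{cases}$$
These values have the orders stated in the theorem.

**Step 4: alarms are unlikely.** Simulate the reduction with every query answered by the default predictor. The queried sequences then depend only on $y$ and the reduction's random seed. Together they have at most $QT$ prefixes.

Fix $e$. For each fixed prefix, $\mathbb E_\omega Z_e^\omega\le N\bar Z$. If this expert were independent of $y$, Markov's inequality would bound the probability that it raises an alarm by $QTNe^{-\theta_e}$. By Step 1 and Cauchy–Schwarz, the actual probability is at most
$$\sqrt{QTNe^{-\theta}}=\frac1{NT^3}.$$
Summing over experts, with probability at least $1-3T^{-3}$ the instance is regular and no alarm occurs. On this event, the real and simulated executions coincide.

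In the simulation, the prediction on round $t$ is independent of $y_t$. Its expected loss is at least one, so the simulated expected regret is at least $SD$. Regret always lies in $[-4T,4T]$, so the real execution satisfies
$$\mathbb E\big[\mathrm{Reg}_T(f)\,\mathbf 1\{\omega\text{ regular}\}\big]\ge SD-24T^{-2}\ge SD-1>0 .$$
Hence some regular $\omega$ and some label sequence give expected regret at least $SD-1$. ∎
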